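\documentclass{article}

\usepackage{latexsym,amsmath,amssymb}

\def\CC{\mathcal C} \def\FF{\mathcal F} \def\UU{\mathcal U}
\def\NNN{\mathbb N} \def\BBB{\mathbb B}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{definition}{\begin{nummer}{\bf Definition.} \rm}{\end{nummer}}
\newenvironment{lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{proof}{\noindent{\bf Proof.} }{\ \nolinebreak\hfill$\Box$\vspace{2ex}}

\title{Why Can Powerful Predictors\\ Not Be Proven Correct?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Legg showed that, once $n$ is large, a formal system cannot prove of
any predictor that it learns all sequences of Kolmogorov complexity at
most $n$.  His proof sets a lower bound on the complexity of such a
predictor against an upper bound obtained by proof search.  We show
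that neither bound is needed.  One computable sequence, defined in one
line, defeats every predictor that the system certifies, and the
theorem follows at once.  Like the original proof, this assumes that
the certified programs halt.  For systems of arithmetic that are merely
consistent, a case included in Legg's statement but not treated in his
proof, we give a separate proof of a few lines, also free of
complexity estimates.
\end{abstract}

\section{Introduction}

What prevents us from proving that a prediction algorithm is very
general?  Solomonoff's method \cite{Solomonoff} learns every computable
sequence, but Putnam's diagonal argument \cite{Putnam} shows that no
algorithm does; see \cite{Sterkenburg} for a recent account.  Legg
\cite{Legg} therefore considered the set $P_n$ of algorithms that learn
every sequence of complexity at most $n$.  These sets are never empty.
Yet his main result \cite[Theorem~7.1]{Legg} says that, for $n$ beyond
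some threshold, a given formal system proves no true statement
``$p \in P_n$''.

The only earlier proof that we know is Legg's, which is modelled on
Chaitin's incompleteness theorem \cite{Chaitin}.  It diagonalises
against one predictor and bounds the complexity of the resulting
sequence.  It deduces that members of $P_n$ have complexity at least
$n - O(1)$.  It then builds a proof search for each $n$, which would
describe a member of $P_n$ in $O(\log n)$ bits, and compares the two
bounds.

In this paper we keep only the diagonal step.  Let the predictors
certified by the system take turns, each having infinitely many, and at
each turn write the opposite of what is predicted.  The result is a
computable sequence that none of them learns, and its complexity is the
required threshold.  The details are Lemma~\ref{lem:turns} and
Theorem~\ref{thm:main}, which also covers merely consistent systems.
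No result of \cite{Legg} is used.

\section{Preliminaries}

We follow the notation of \cite{Legg}.  Let $\BBB := \{0,1\}$.  For a
binary sequence $\omega = x_1 x_2 \ldots$ write
$x_{1:k} := x_1 \ldots x_k$, so that $x_{1:0}$ is the empty string.  Fix
a standard monotone universal machine $\UU$.  A program $q \in \BBB^*$
\emph{generates} $\omega$ if $\UU$ reads exactly $q$ and writes
$\omega$.  To run a program $p$ on a string $x$ we give $\UU$ a standard
code $\langle p,x \rangle$ for the pair, and we call the result $p(x)$.

\begin{definition}
The {\bf complexity} $K(\omega)$ is the least length of a program
generating $\omega$.  It is finite exactly when $\omega$ is computable.
We write $\CC$ for the set of computable sequences and put
$\CC_n := \{ \omega : K(\omega) \leq n \}$.
\end{definition}

\begin{definition}
A {\bf predictor} is a program $p$ that halts with a single bit on every
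string.  It {\bf learns} $\omega = x_1 x_2 \ldots$ if
$p(x_{1:k}) = x_{k+1}$ for all but finitely many $k$.  The set of
predictors that learn every member of $\CC_n$ is $P_n$.
\end{definition}

As $\CC_n$ is finite, a predictor can store a generator for each member
and follow the first that agrees with the data, answering $0$ if none
does.  Hence $P_n \neq \varnothing$.

As usual, the theorems of a \emph{formal system} $\FF$ are computably
enumerable.  We assume that $\FF$ has a sentence ``$p \in P_n$'' which
can be computed from $p$ and $n$.  The pairs $(p,n)$ for which $\FF$
proves this sentence are then computably enumerable too.

\begin{definition}
The system $\FF$ {\bf certifies} $p$ if it proves ``$p \in P_n$'' for
some $n$.  It is {\bf sound for totality} if every program that it
certifies is a predictor.
\end{definition}

Every sound system has this property.  The property does not require
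the certified programs to predict anything correctly.

\begin{definition}
The system $\FF$ {\bf contains arithmetic} if it includes Peano
arithmetic, possibly through an interpretation as in set theory, and
``$p \in P_n$'' is the usual formalisation of: $p$ is a predictor, and
whenever a program of length at most $n$ generates an infinite sequence,
$p$ errs on that sequence only finitely often.
\end{definition}

In the usual formalisation, Peano arithmetic verifies each finite
computation, and proves that $\UU$ carries out the instructions of the
program it is given.

\section{Prediction by an enumerable set of predictors}

A predictor fails to learn a sequence as soon as it makes infinitely
many errors, however far apart they are.  One sequence therefore has
room to defeat infinitely many predictors:

\begin{lemma}\label{lem:turns}
For every computably enumerable set $S$ of predictors there is an
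$\omega \in \CC$ that no member of $S$ learns.
\end{lemma}

\begin{proof}
We may assume $S \neq \varnothing$.  Let $p_0, p_1, \ldots$ be a
computable list of $S$ in which each member occurs infinitely often, and
define $\omega$ by
\[
x_{k+1} := 1 - p_k(x_{1:k}), \qquad k = 0, 1, 2, \ldots
\]
Every $p_k$ halts with a bit, so $\omega$ is computable.  Each $p \in S$
errs at the infinitely many $k$ for which $p_k = p$.
\end{proof}

Such a list is obtained from any enumeration $s_0, s_1, \ldots$ of $S$,
with repetitions allowed, by writing
$s_0;\ s_0, s_1;\ s_0, s_1, s_2;\ \ldots$

The technique is classical.  For a single predictor it is Putnam's
argument, which is also the construction in \cite[Lemma~3.3]{Legg}.
Diagonalising over the provably total programs to obtain incompleteness
goes back to Kleene \cite{Kleene36}, and enumerable classes of total
functions have been central to next value prediction since Barzdin and
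Freivalds \cite{BF} and Blum and Blum \cite{BB}.  The closest recent
work is that of Leshem \cite{Leshem}, who constructs a computable
sequence on which every primitive recursive forecaster has asymptotic
loss $1/2$.  He also notes that the provably total predictors of a sound
theory form an enumerable class.  Our contribution is the observation
that this kind of diagonalisation already proves Legg's theorem.

\section{Sequences that need long predictors}

Before turning to formal systems we note that taking turns also shortens
the longest proof in \cite{Legg}, that of Theorem~6.1.  Nothing in this
section is used later.  Let $\dot{K}(\omega)$ be the least length of a
predictor that learns $\omega$.  To make it large we give turns to all
short programs.  Some of these do not halt, so we use a slowest
predictor among them as a clock:

\begin{theorem}\label{thm:hard}
For every $n \geq 2$ there is an $\omega \in \CC$ such that
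\[
n \leq \dot{K}(\omega) \leq K(\omega) + O(1) \leq n + O(\log n).
\]
\end{theorem}

\begin{proof}
The middle inequality holds for every $\omega \in \CC$, since a
predictor can read the next bit off a shortest generator.

Let $r_0, \ldots, r_{N-1}$ be the strings shorter than $n$, and let $Q$
be the set of predictors among them.  If $Q$ is empty take
$\omega = 000\ldots$\,.  Otherwise, for $p \in Q$, let $t_p(j)$ be the
longest running time of $p$ on strings shorter than $(j+1)N$.  As $Q$ is
finite, one $s \in Q$ maximises $t_p(j)$ for infinitely many $j$.

For $k = jN + i$ with $0 \leq i < N$, set $x_{k+1} := 1$ if
$r_i(x_{1:k})$ halts with output $0$ within $t_s(j)$ steps, and
$x_{k+1} := 0$ otherwise.  This sequence $\omega$ is computable from $s$
and $n$, so $K(\omega) \leq n + O(\log n)$.  For each of the infinitely
many $j$ above, every $r_i \in Q$ finishes in time at $k = jN + i$ and
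is wrong there.  Thus $\dot{K}(\omega) \geq n$.
\end{proof}

The original proof builds a meta-predictor that is told the size of $Q$,
approximates $Q$ in the limit and follows the candidate with the fewest
errors.  The clock replaces all of this.

\section{The limits of formal proof}

Legg states his theorem for consistent systems that are rich enough to
express ``$p \in P_n$''.  Here ``express'' must tie the sentence to its
meaning.  Otherwise we could treat it as an uninterpreted relation and
adopt all its instances as axioms, obtaining a consistent system that
proves every true instance.  There are two standard ways to make the
tie.  One is soundness, which Legg's proof uses when it takes the program
found by proof search to belong to $P_n$.  The other is to formalise the
definition in arithmetic and assume only consistency.  We prove the
theorem under each reading, with soundness weakened to soundness for
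totality.

\begin{theorem}\label{thm:main}
Let $\FF$ be a formal system that either
\begin{itemize}
\item[\rm (a)] is sound for totality, or
\item[\rm (b)] is consistent and contains arithmetic.
\end{itemize}
Then there is an $m \in \NNN$ such that $\FF$ does not prove
``$p \in P_n$'' for any $n > m$ and any $p \in P_n$.
\end{theorem}

\noindent{\bf Proof under (a).}
The programs certified by $\FF$ form a computably enumerable set of
predictors.  Take $\omega$ from Lemma~\ref{lem:turns} and put
$m := K(\omega)$.  If $n > m$ and $p \in P_n$, then $p$ learns $\omega$,
so $\FF$ does not certify $p$.
\hfill$\Box$\vspace{2ex}

This replaces the whole of the original argument, and it proves more.
For $n > m$ and $p \in P_n$, the system cannot prove ``$p \in P_l$'' for
any $l$, however small.

A system that is merely consistent may certify a program that does not
halt, and that program could stall the construction of $\omega$.  In
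this case we diagonalise against a single certified program and let
$\FF$ draw the conclusion itself.\vspace{2ex}

\noindent{\bf Proof under (b).}
Let $d$ be the following program.  On input $y$ it searches for a
theorem ``$p \in P_n$'' of $\FF$ with $n > |\langle y,y \rangle|$.  For
the first one found, it writes $x_{k+1} := 1 - p(x_{1:k})$ for
$k = 0, 1, 2, \ldots$\,.  Put $q := \langle d,d \rangle$ and $m := |q|$.

Suppose that $\FF$ has a theorem ``$p \in P_n$'' with $n > m$, and take
the one that $q$ finds.  The search is a finite computation, so $\FF$
proves that $q$ finds it.  Now reason inside $\FF$.  Since $p \in P_n$,
the program $p$ is a predictor, so by induction on $k$ the program $q$
writes every $x_k$.  Thus $q$ generates an infinite sequence on which
$p$ is always wrong.  As $|q| < n$, it follows that $p \notin P_n$.
Hence $\FF$ is inconsistent, contrary to (b).
\hfill$\Box$\vspace{2ex}

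This second argument is closer to Legg's, since it keeps his proof
search.  His two complexity bounds are replaced by the self-application
$\langle d,d \rangle$, the device of G\"odel \cite{Goedel} and of
Kleene's recursion theorem \cite{Kleene38}.  Kripke \cite{Kripke}
similarly uses a program that does what the system proves it will not do.

Lemma~\ref{lem:turns} also shows that the obstacle here is different from
the one in Chaitin's theorem.  A lower bound on the complexity of a
string asserts that a certain search never halts, so all true bounds of
that kind become provable if true non-halting statements are allowed as
axioms.  These axioms do not remove the limit on prediction:

\begin{theorem}\label{thm:halting}
Let $\FF$ be sound and contain arithmetic.  There is an $m \in \NNN$
such that no statement ``$p \in P_n$'' with $n > m$ is provable from
$\FF$ together with all true statements of the form ``the program $r$
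never halts''.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:turns} to the set $S$ of programs that $\FF$ proves
to be predictors, and put $m := K(\omega)$.  Suppose that
``$p \in P_n$'' is proven using the non-halting of $r_1, \ldots, r_j$.
By soundness, $p \in P_n$.  Let $p'$ on input $x$ run $p(x)$ in parallel
with $r_1, \ldots, r_j$ until either $p(x)$ halts with a bit, which it
returns, or some $r_i$ halts, in which case it returns $0$.  By cases on
whether some $r_i$ halts, $\FF$ alone proves that $p'$ is a predictor.
So $p'$ does not learn $\omega$.  In fact no $r_i$ halts, so $p'$ and $p$
compute the same function.  Hence $\omega \notin \CC_n$, that is, $n < m$.
\end{proof}

The passage from $p$ to $p'$ is the standard proof of a fact usually
credited to Kreisel, that true $\Pi_1$ axioms add no provably total
functions.

\section{Discussion}

The original proof suggests that powerful predictors escape verification
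because they contain too much information.  They do contain much
information \cite[Theorem~4.3]{Legg}, but the incompleteness theorem does
not depend on this.  For the systems that the original proof covers, the
only fact about complexity that we used is that a computable sequence has
finite complexity.  There is no estimate, no self-reference and no
separate construction for each $n$, and the complexity of a predictor is
never mentioned.

For the same reason, the proof under (a) applies unchanged if the sets
$\CC_n$ are replaced by any increasing family whose union is $\CC$,
whether or not it is related to program length.  One takes $m$ to be the
first level containing $\omega$.  Each sound system has a computable
sequence that none of its certified predictors learns, and so it can
certify no predictor general enough to learn that sequence.

\end{document}
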